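# Intervals of significance for median change-points in panels: the price of arbitrary heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Narrowest Significance Pursuit certifies intervals as containing a change in the median, provided that the signs of the noise are symmetric and independent. We determine how much evidence can be pooled across $p$ series under such a guarantee, with independence holding across series as well as time. Power is measured on a window of $2n$ observations, under i.i.d. noise with a Lipschitz density that is positive at the median. The numbers of observations and of changing series grow polynomially with $p$.

The total squared signal required is $\sqrt p+pn^{-1/4}$, up to a factor $p^{o(1)}$, in place of the Gaussian $\sqrt p$. For sparse changes we find the detection boundary with its exact constant: it adds a third branch to the Ingster–Donoho–Jin curve. One rank procedure with finite-sample coverage attains both limits. If the noise variables themselves are independent, the requirement falls to $\sqrt p+pn^{-1/2}$, and we find the optimal exponent whenever polynomially more than $\sqrt p$ series change. The lower bound in this second model is for Gaussian noise and a window covering the whole sample.

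## 1 Introduction

A change too weak to be seen in one series may become significant when it occurs in many series at once. Robust Narrowest Significance Pursuit (RNSP; Fryzlewicz, 2021), the median version of Narrowest Significance Pursuit (Fryzlewicz, 2020), gives finite-sample significance statements for one series. It allows the noise to be heavy-tailed, asymmetric and different at every time, and requires independence only of its signs. RNSP handles the unknown median by trying every level and keeping the least significant one. A panel has one unknown level per series, so the small losses from this minimisation add up.

In this paper, we ask whether any valid method can avoid that loss. Suppose that the $i$th of $p$ series jumps by $\theta_i$, and that $n$ observations on each side of the change are used. The table gives the value of $n\sum_i\theta_i^2$ at which the change becomes certifiable, up to a factor $p^{o(1)}$ and under the conditions of Section 4.

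| Coverage required under | Signal required |
|---|---|
| i.i.d. standard Gaussian noise (classical) | $\sqrt p$ |
| independent sign-symmetric noise | $\sqrt p+pn^{-1/2}$ |
| independent symmetric signs, as in RNSP | $\sqrt p+pn^{-1/4}$ |

The last two lines are new. They hold even when the data are in fact Gaussian, because the loss comes from the coverage promise. Our main result, Theorem 4.1, gives the detection boundary under independent signs as a function of sparsity, with exact constants in the sparse regime. Theorem 4.2 gives the dense boundary under independent noise. It has a different shape and needs a different statistic.

For Gaussian panels, detection limits are given by Chan and Walther (2015), Enikeeva and Harchaoui (2019), Liu, Gao and Samworth (2021) and Pilliat, Carpentier and Verzelen (2023). They build on sparse mixture detection (Ingster, 1997; Donoho and Jin, 2004; Cai, Jeng and Jin, 2011). That theory passes from the sparse to the dense regime when about $\sqrt p$ series change. Under independent signs, we show that the transition moves to $\sqrt p+pn^{-1/4}$.

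Li, Chen, Wang and Yu (2023) obtain minimax rates for mean changes under moment or tail conditions. The robust tests of Yu and Chen (2022), Jiang, Wang and Shao (2023) and Zhao and Feng (2026) are calibrated under noise whose law does not vary in time. The distribution-free statements of Davis and Walther (2026) and Hore and Ramdas (2026) use exchangeability within segments. These guarantees do not cover the null hypothesis of RNSP.

The unknown levels are incidental parameters in the sense of Neyman and Scott (1948), and $n^{-1/4}$ is the relative size of the quantile remainder of Bahadur (1966) and Kiefer (1967). That remainder underlies the growth conditions for particular panel quantile estimators in Kato, Galvao and Montes-Rojas (2012) and Galvao, Gu and Volgushev (2020). Our lower bounds apply to every valid procedure.

Section 2 describes the setting. Section 3 constructs the two deviation measures and gives their coverage. Section 4 states the boundaries, and Section 5 discusses their scope. The longer proofs are in the appendix.

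## 2 Setting and algorithmic framework

### 2.1 Model and coverage

We observe
$$Y_{i,t}=f_{i,t}+Z_{i,t},\qquad i=1,\dots,p,\quad t=1,\dots,T,$$
where $T\ge2$ and the signal $f$ is arbitrary. We call the series *rows*. A time $\eta$ is a change-point if $f_{i,\eta}\ne f_{i,\eta+1}$ for some $i$. An interval contains this change-point if it contains both $\eta$ and $\eta+1$.

**Assumption S.** $P(Z_{i,t}>0)=P(Z_{i,t}<0)$ for all $i,t$, and the $pT$ variables $\operatorname{sign}(Z_{i,t})$ are mutually independent.

**Assumption I.** Assumption S holds, and the $pT$ variables $Z_{i,t}$ are mutually independent.

For $p=1$, Assumption S is that of RNSP. Fix $\alpha\in(0,1)$. A possibly randomised procedure is *S-honest* if, for every signal and every noise satisfying Assumption S, with probability at least $1-\alpha$ each interval it returns contains a change-point. *I-honest* is defined in the same way.

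We break ties by ordering the pairs $(Y_{i,t},J_{i,t})$ lexicographically, where the $J_{i,t}$ are independent and uniform on $(-1,1)$. A zero noise value receives the sign of $J_{i,t}$. We may therefore assume that there are no ties and that the signs are independent fair coins.

### 2.2 Generic algorithm

A *window* is an integer interval $(t-n,t+n]\subseteq[1,T]$, with left half $(t-n,t]$ and right half $(t,t+n]$. There are at most $T^2/4$ windows. Our procedures return all windows declared significant by the rules of Section 3.

A short list is obtained by the recursion used in RNSP. Choose a shortest significant window $[\tilde s,\tilde e]$ in the current segment, report it, and repeat on the parts of the segment up to $\tilde s$ and from $\tilde e$. We call this the *narrowest-first selection*.

## 3 Measuring deviation from the constant model

Put $\Lambda=\log(pT^3/\alpha)$ and fix a window of length $2n$. For $0\le k\le2n$, take the $k$ largest observations of row $i$ in the window. Let $H_{i,k}$ be the number of them in the left half minus the number in the right half. Let $S_\tau$ denote a variable with $S_\tau+n\sim\operatorname{Bin}(2n,\frac12+\tau)$, and put $\pi_n(x)=P(|S_0|\ge x)$.

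### 3.1 Independent signs

Define
$$D_i=\min_{|k-n|\le\sqrt{n\Lambda}}|H_{i,k}|,\qquad N(x)=\#\{i:D_i\ge x\}.$$
Procedure $\mathcal P_S$ declares the window significant if, for some $x\in\{1,\dots,n\}$,
$$\sum_{j\ge N(x)}\binom pj\pi_n(x)^j\{1-\pi_n(x)\}^{p-j}\le e^{-\Lambda}. \tag{1}$$
This combines minimisation over a confidence set for a nuisance parameter (Berger and Boos, 1994) with the binomial scan of Berk and Jones (1979). It needs only sorting and binomial tail probabilities.

**Theorem 3.1.** *For all $p$ and $T$, procedure $\mathcal P_S$ is S-honest.*

**Proof.** Take a window without a change-point, and let $K_i$ be the number of positive noise signs in row $i$. These signs belong to the $K_i$ largest observations. Hence the $H_{i,K_i}$ are independent copies of $S_0$.

By Hoeffding's inequality, $|K_i-n|\le\sqrt{n\Lambda}$ for all $i$, except with probability $2pe^{-\Lambda}$. On this event $N(x)\le\#\{i:|H_{i,K_i}|\ge x\}$, and the right side is $\operatorname{Bin}(p,\pi_n(x))$. The window is therefore significant with probability at most $(2p+n)e^{-\Lambda}$. Summing over windows gives at most $3\alpha/8$. $\square$

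### 3.2 Independent noise

Under i.i.d. noise, $H_{i,k}$ has size $\sqrt n$ and varies by about $n^{1/4}$ over the range of the minimisation. This costs about $n^{-1/4}$ per row. Independence allows the cost to be raised to a higher power.

Pair the $t$th observations of the two halves. Let $d_{i,t}$ be the indicator that the left member of the pair is among the $n$ largest of its row, minus the same indicator for the right member. Fix an even integer $q\ge2$, and put
$$e_q(y)=\sum_{t_1<\dots<t_q}y_{t_1}\cdots y_{t_q},\qquad \ell=\Lambda^2n^{1/4},$$
$$\Gamma_i=\Big\{\max_{|k-n|\le\Lambda\sqrt n}|H_{i,k}-H_{i,n}|\le\ell\Big\},\qquad V_i=1_{\Gamma_i}\min\{n^{-q/2}e_q(d_i),\ \Lambda^{2q}\}.$$
Procedure $\mathcal P_q$ declares the window significant if (1) holds for some $x$, or if
$$\sum_iV_i>C_q^*\Lambda^{2q}\big(pn^{-q/4}+\sqrt{p\Lambda}\big). \tag{2}$$

**Theorem 3.2.** *There is a constant $C_q^*$, depending only on $q$, such that $\mathcal P_q$ is I-honest for all $p$ and $T$.*

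Estimating the median affects only about $\sqrt n$ of the pairs. In the proof, every term of $e_q$ that involves another pair has conditional mean zero. Unbiased polynomial statistics are a familiar tool in functional estimation (Lepski, Nemirovski and Spokoiny, 1999).

## 4 Detection boundaries and lengths of intervals

Coverage is always required under Assumption S or I. Power is evaluated under the following conditions.

**Assumption P.**

(a) The $Z_{i,t}$ are i.i.d. with median zero and a fixed Lipschitz density $g$ satisfying $g(0)>0$.

(b) $p\to\infty$, $T\le p^{O(1)}$, $n=p^{a+o(1)}$, $s=p^{1-b+o(1)}$ and $s\le p/4$, for constants $a>0$ and $0\le b<1$.

Fix a window $I=(\eta-n,\eta+n]$. Let $\mathcal F(s,\theta)$ consist of the signals whose only change-point is $\eta$, and in which at least $s$ rows jump by at least $\theta$ in absolute value. The *power* of a procedure over a class of signals is the infimum over that class of
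$$P(\text{some returned interval is contained in }I).$$
The class is $\mathcal F(s,\theta)$ unless stated otherwise. We measure the jump by $\mu^2=2ng(0)^2\theta^2$.

Put $c=\min(a/4,1/2)$ and, for $c<b<1$,
$$\rho_c(b)=\begin{cases}\big(\sqrt{1-2c}-\sqrt{1-c-b}\big)^2,& c<b\le \frac34-\frac c2,\\[2pt] b-\frac12,&\frac34-\frac c2<b\le\frac34,\\[2pt] \big(1-\sqrt{1-b}\big)^2,&\frac34<b<1.\end{cases}$$

**Theorem 4.1 (independent signs).** *Let Assumption P hold and fix $r>0$.*

*(i) Let $b<c$ and $\mu^2=p^{-r}$. If $r<c-b$, the power of $\mathcal P_S$ tends to one. If $r>c-b$, every S-honest procedure has power at most $\alpha+o(1)$.*

*(ii) Let $b>c$ and $\mu^2=2r\log p$. If $r>\rho_c(b)$, the power of $\mathcal P_S$ tends to one. If $r<\rho_c(b)$, every S-honest procedure has power at most $\alpha+o(1)$.*

Procedure $\mathcal P_S$ knows none of $g,s,\theta,\eta,n$. The lower bounds apply to procedures that know them all and also use the data outside $I$.

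The classical boundary is the case $c=1/2$, that is, $p\le n^{1/2+o(1)}$. For larger panels the first branch of $\rho_c$ appears. When $c<b<1/2$, a Gaussian test succeeds with a polynomially small $\mu$, while every S-honest procedure needs $\mu^2$ of order $\log p$.

Part (i) also limits how narrow an interval can be. Even if a quarter of the rows jump by $\theta$, certifying the change within radius $n$ requires $n\theta^2\ge n^{-1/4-o(1)}$, that is, $n\ge\theta^{-8/5+o(1)}$. Increasing $p$ to any fixed power of $n$ does not remove this floor.

For $b<1/2$, put
$$r^*(a,b)=\max_{j=1,2,\dots}\frac{\min(ja,1)-2b}{2j}.$$

**Theorem 4.2 (independent noise).** *Let Assumption P hold, with $b<1/2$ and $\mu^2=p^{-r}$ for a fixed $r>0$.*

*(i) If $r<r^*(a,b)$ and $j$ attains the maximum, the power of $\mathcal P_{2j}$ tends to one.*

*(ii) If $r>r^*(a,b)$, $g$ is standard Gaussian and $T=2n$, every I-honest procedure has power at most $\alpha+o(1)$.*

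The maximum is attained at $\lfloor1/a\rfloor\vee1$ or $\lceil1/a\rceil$, so running these two orders at level $\alpha/2$ adapts to $b$. Since $r^*(a,b)>0$ for every $b<1/2$, independence restores the detection of polynomially weak changes throughout the classical dense regime. It restores the classical exponent $1/2-b$ only when $a\ge1$.

**Corollary 4.1.** *Let Assumption P hold, write $\theta_i$ for the jump of row $i$ at the only change-point $\eta$, and fix $\gamma>0$. Put $E^*=\sqrt p+pn^{-1/4}$.*

*(i) Over signals with $n\sum_i\theta_i^2\ge p^\gamma E^*$, the power of $\mathcal P_S$ tends to one.*

*(ii) Over signals with $n\sum_i\theta_i^2\ge p^{-\gamma}E^*$, every S-honest procedure has power at most $\alpha+o(1)$.*

*With $E^*=\sqrt p+pn^{-1/2}$, statement (i) holds for $\mathcal P_2$, and statement (ii) holds for I-honest procedures if $g$ is standard Gaussian and $T=2n$.*

**Corollary 4.2.** *Let Assumption P hold. Suppose that the signal has $N$ change-points, at least $3n$ apart and at least $n$ from both ends, and that at each of them at least $s$ rows jump by at least $\theta$. Suppose that a sufficient condition of Theorem 4.1 or 4.2 holds. Then, with probability at least $1-\alpha-o(1)$, the narrowest-first selection from the corresponding procedure has exactly $N$ intervals, one for each change-point and each of length at most $2n$.*

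## 5 Discussion

*Why the two assumptions differ.* Under Assumption S, the magnitudes of the noise may depend on its signs. In effect, the true median of a row can be selected after the data are seen. Lemma A.3 shows that this selection can undo any relative distortion of the sign contrast up to order $n^{-1/4}$. Under Assumption I, the noise laws are fixed before the signs are drawn, and a distortion of polynomial degree $j$ is absorbed only up to about $n^{-j/4}$.

*What is not determined.* The dense boundaries are exact in their exponents, and we do not identify their logarithmic factors. Under Assumption I, we do not find the sparse constant, or a lower bound when $T>2n$. The unfavourable noise in Theorem 4.1 is not causal, so that lower bound does not settle models with conditional median zero given the past. Our coverage results need independence across rows, and our power results need homogeneous noise.

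## Appendix A: Proofs

Positive constants $C$ and $\kappa$ may change from line to line. In Section A.1 they depend only on $q$. Later they may also depend on $g$, $\alpha$ and the fixed exponents. A quantity is *negligible* if it is $O(p^{-K})$ for every $K$. Under Assumption P, $\Lambda\asymp\log p$, so $e^{-\kappa\Lambda^2}$ is negligible. We drop the row index where possible.

### A.1 Proof of Theorem 3.2

Let $y$ be a vector with sum $\Sigma$ and Euclidean norm $\|y\|$. Newton's identities write $q!\,e_q(y)-\Sigma^q$ as a combination of products of power sums. Each product contains a power sum of degree $j\ge2$, and such a sum is at most $\|y\|^j$ in modulus. Since $q$ is even, Young's inequality gives
$$\tfrac12\Sigma^q-C\|y\|^q\le q!\,e_q(y)\le2\Sigma^q+C\|y\|^q. \tag{3}$$
In particular $-C\le V_i\le\Lambda^{2q}$.

**Lemma A.1.** *Suppose that the observations of a row in a window are independent. Suppose that they exceed a level $w$ with probability $\frac12+\tau$ on the left and $\frac12-\tau$ on the right, where $0\le\tau\le\min(1/6,n^{-1/4})$. Let $M=\lceil18\Lambda\sqrt n\rceil\le2n$. Put $\varrho=4\tau/(1+4\tau^2)$, and let $N^\circ$ count the pairs whose members lie on opposite sides of $w$.*

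*There are a $\sigma$-field $\mathcal G$ and an event $\Omega$ with $P(\Omega^c)\le6e^{-\Lambda^2}$ such that $\Omega$, $\Omega\cap\Gamma$ and $N^\circ$ are $\mathcal G$-measurable and, on $\Omega\cap\Gamma$,*
$$E\{e_q(d)\mid\mathcal G\}=e_q(y),\qquad\Big|\sum_ty_t-\varrho N^\circ\Big|\le C\ell,\qquad\|y\|\le C\ell .$$

**Proof.** Generate each observation from three independent variables: a value drawn from its conditional law above $w$, a value drawn from its conditional law below $w$, and a sign that selects one of them. Call the $M$ smallest upper values and the $M$ largest lower values *candidates*. Let $\mathcal N$ be the set of pairs that own a candidate. Then $|\mathcal N|\le2M$, and $\mathcal N$ is independent of the signs.

Let $\mathcal G$ be generated by all upper and lower values, the signs of the pairs in $\mathcal N$, and the sum of the two signs in every other pair. Let $K$ count the positive signs. Define $d_t^\circ$ like $d_t$, with "above $w$" in place of "among the $n$ largest". Let $\Omega\in\mathcal G$ be the event that

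- $|K-n|\le\Lambda\sqrt n$;
- at least $M/6$ upper candidates and at least $M/6$ lower candidates are selected;
- $|\sum_{t\in\mathcal N}(d_t^\circ-2\tau)|\le\Lambda\sqrt{2|\mathcal N|}$.

Hoeffding's inequality bounds the failure probability of each by $2e^{-\Lambda^2}$. For the second we use $M/18\ge\Lambda^2$, which follows from $M\le2n$.

On $\Omega$, the $\lceil3\Lambda\sqrt n\rceil$ observations nearest to $w$ on each side are candidates. Hence $\mathcal G$ determines $H_k-H_K$ for $|k-n|\le\Lambda\sqrt n$, the event $\Gamma$, and $d_t$ for $t\in\mathcal N$. Also $d_t=d_t^\circ$ for $t\notin\mathcal N$. Given $\mathcal G$, these last variables are independent with means $\varrho|d_t^\circ|$.

Multilinearity gives the identity, with $y_t=d_t$ on $\mathcal N$ and $y_t=\varrho|d_t^\circ|$ elsewhere. On $\Omega\cap\Gamma$,
$$\Big|\sum_{\mathcal N}d_t\Big|=\Big|\sum_{\mathcal N}d_t^\circ+H_n-H_K\Big|\le C\ell .$$
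Each of $\varrho|\mathcal N|$, $\varrho\sqrt n$ and $|\mathcal N|^{1/2}$ is also at most $C\ell$, which proves the two bounds. $\square$

Take a window without a change-point. If $M\le2n$, Lemma A.1 with $\tau=0$ and (3) give
$$EV_i\le C\ell^qn^{-q/2}+6\Lambda^{2q}e^{-\Lambda^2}\le C\Lambda^{2q}(n^{-q/4}+p^{-1}).$$
If $M>2n$, then $n\le100\Lambda^2$, and the same bound follows from $|e_q(d_i)|\le n^q$.

The $V_i$ are independent and bounded. By Hoeffding's inequality, (2) has probability at most $e^{-\Lambda}$ if $C_q^*$ is large enough. Summing over windows adds at most $\alpha/8$ to the error $3\alpha/8$ of $\mathcal P_S$. $\square$

### A.2 Sufficiency in Theorems 4.1 and 4.2

We show that $I$ fails to be significant with negligible probability, uniformly over the signals.

Consider a row with a jump of size $\vartheta\ge0$. By symmetry, take its left level to be $\vartheta$ and its right level to be $0$. Let $G$ be the distribution function of $g$. Choose $w\in[0,\vartheta]$ and $\tau=\tau(\vartheta)$ such that
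$$G(w)-\tfrac12=\tfrac12-G(w-\vartheta)=\tau. \tag{4}$$
Then $\tau\sim g(0)\vartheta/2$ as $\vartheta\to0$, so $8n\tau(\theta)^2\sim\mu^2$.

Let $H^\circ$ be the left count minus the right count of observations above $w$. It has the law of $S_\tau$. The equal mixture of the laws of $S_\tau$ and $S_{-\tau}$ has density
$$L(h)=(1-4\tau^2)^n\cosh(\lambda h),\qquad\lambda=\log\frac{1+2\tau}{1-2\tau}, \tag{5}$$
with respect to the law of $S_0$. These densities have a monotone likelihood ratio in $|h|$, so $P(|S_\tau|\ge x)$ increases with $\tau\ge0$.

**Lemma A.2.** *Let $\bar\theta=\Lambda^{3/2}n^{-1/2}$. Except with negligible probability, the following holds for all $|k-n|\le\Lambda\sqrt n$. If $\vartheta\le\bar\theta$, then $|H_k-H^\circ|\le\ell/2$. If $\vartheta\ge\bar\theta$, then $H_k\ge\Lambda\sqrt n$.*

**Proof.** Let $\vartheta\le\bar\theta$ and $h=4\Lambda/\{g(0)\sqrt n\}$. Except with negligible probability, the number of observations above $w$ is within $\Lambda\sqrt n$ of $n$, and each of $(w-h,w]$ and $(w,w+h]$ holds at least $2\Lambda\sqrt n$ observations. Then $H_k-H^\circ$ is, up to sign, the difference of the left and right counts between $w$ and some $w'$ with $|w'-w|\le h$.

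For fixed $w'$, both counts have means $O(\Lambda\sqrt n)$. The means differ by $O(n\vartheta h)=O(\Lambda^{5/2})$, since $g$ is Lipschitz. Apply Bernstein's inequality on a grid of mesh $1/n$, and use monotonicity between grid points. Except with negligible probability, both counts are within $C\Lambda^{3/2}n^{1/4}$ of their means for all $w'$. This proves the first claim.

At $\vartheta=\bar\theta$ we have $EH^\circ\sim g(0)\Lambda^{3/2}\sqrt n$, so the second claim follows from the first and Hoeffding's inequality. It extends to larger $\vartheta$ because, for fixed noise, $H_k$ is nondecreasing in $\vartheta$. $\square$

If some row jumps by at least $\bar\theta$, then (1) holds at $x=\lceil\Lambda\sqrt n\rceil$, since $N(x)\ge1$ and $p\pi_n(x)\le2pe^{-\Lambda^2}\le e^{-\Lambda}$. We may therefore assume that all jumps are at most $\bar\theta$.

Write $\tau_i=\tau(|\theta_i|)$. Lemma A.2 gives, up to a negligible term,
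$$EN(x)-p\pi_n(x)\ge\sum_i\{P(|S_{\tau_i}|\ge x+\ell)-\pi_n(x+\ell)\}-p\{\pi_n(x)-\pi_n(x+\ell)\}. \tag{6}$$
Every summand is nonnegative. By Bernstein's inequality, (1) holds once $N(x)\ge p\pi_n(x)+\sqrt{2p\pi_n(x)\Lambda}+\Lambda$. The count $N(x)$ is a sum of independent indicators. By the Chernoff bound, it suffices to show that the right side of (6) exceeds $1+\sqrt{p\pi_n(x)}$ by a factor that is a positive power of $p$.

**Theorem 4.1(i).** Take $x=\lceil\sqrt n\rceil$ and $z=x+\ell$. Let $S_0'$ be an independent copy of $S_0$. For $n\tau^2\le1$,
$$P(|S_\tau|\ge z)-\pi_n(z)=E\big[\{L(S_0)-L(S_0')\}1\{|S_0|\ge z>|S_0'|\}\big]\ge\kappa n\tau^2.$$
The inequality follows from (5) on restricting to $|S_0'|\le z/2$. By monotonicity in $\tau$, the right side of (6) is at least
$$\kappa\sum_i\min(n\theta_i^2,1)-C\Lambda^2pn^{-1/4}. \tag{7}$$
The first term is at least $p^{1-b-r+o(1)}$, while $\sqrt p+pn^{-1/4}=p^{1-c+o(1)}$. So $r<c-b$ suffices.

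**Theorem 4.1(ii).** Put $u=\sqrt r$ and $\tau=\tau(\theta)$. For integers $h=y\sqrt{n\log p}$ with $y\ge0$ bounded, Stirling's formula and (5) give, uniformly,
$$P(S_0=h)=n^{-1/2}p^{-y^2+o(1)},\qquad L(h)=p^{2uy-u^2+o(1)},$$
$$\pi_n(h)=p^{-y^2+o(1)},\qquad P(|S_\tau|\ge h)=p^{-(y-u)_+^2+o(1)}. \tag{8}$$
Define
$$\Psi(y)=1-2b+y^2-2(y-u)_+^2,\qquad y_0=\sqrt{1-2c}.$$
We claim that
$$\max_{y_0\le y\le1}\Psi(y)\ \text{ is positive if }r>\rho_c(b)\text{ and negative if }r<\rho_c(b). \tag{9}$$
If $(1+y^2)/2<b$, then $\Psi(y)<0$. Otherwise the sign of $\Psi(y)$ is decided by comparing $u$ with $y-\{(1+y^2)/2-b\}^{1/2}$. This function decreases for $y^2<4b-2$ and increases afterwards. Its minimiser on $[y_0,1]$ therefore satisfies $y^2=\min\{1,\max(1-2c,4b-2)\}$. The radicand is positive there, and the minimum equals $\sqrt{\rho_c(b)}$. This proves (9).

Let $y>0$ be this minimiser and take $x=\lceil y\sqrt{n\log p}\rceil$. By (8), the sum in (6) is at least
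$$p^{1-b-(y-u)_+^2+o(1)}=p^{(1-y^2)/2+\Psi(y)/2+o(1)}.$$
The subtracted term is at most $p^{1-y^2-a/4+o(1)}$. Since $y^2\ge1-a/2$, this is at most $p^{(1-y^2)/2+o(1)}$, which is also the order of $1+\sqrt{p\pi_n(x)}$. As $\Psi(y)>0$, the result follows.

**Theorem 4.2(i).** Let $q=2j$. Lemma A.1 applies to every row, with $w$ from (4). Except with negligible probability, $\Gamma_i$ holds, $N^\circ\ge n/4$ and $|H_{i,n}|\le C\Lambda^{3/2}\sqrt n$. By (3), the last bound makes the cap in $V_i$ inactive. Since $|e_q(d_i)|\le n^q$, the exceptional events contribute negligibly to expectations. Lemma A.1 and (3) now give
$$EV_i\ge\kappa(n\theta_i^2)^{q/2}-C\Lambda^{2q}n^{-q/4}. \tag{10}$$
By Hoeffding's inequality, (2) holds except with negligible probability if $s\mu^q$ exceeds $pn^{-q/4}+\sqrt p$ by a power of $p$. This is the condition $b+jr<\min(ja,1)/2$, which is $r<r^*(a,b)$. $\square$

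### A.3 Necessity in Theorem 4.1

For a vector of $2n$ signs, let $H$ be the number of plus signs on the left minus the number on the right.

**Lemma A.3.** *There is $\kappa_0>0$ with the following property for large $n$. Let $X_1,\dots,X_{2n}$ be i.i.d. and continuous. Let $\varphi$ be a probability density with respect to the uniform law on $\{\pm1\}^{2n}$ that depends only on $H$ and satisfies $|\varphi-1|\le\kappa_0n^{-1/4}$. Then there is a level $W$, depending on $X$ and on independent randomisation, such that the law of $(\operatorname{sign}(X_t-W))_t$ is within negligible total variation distance of the law with density $\varphi$.*

**Proof.** *Step 1: reduction to an inequality for sets.* Let $A_k$ count the left-half observations among the $k$ largest, and call $\{(k,A_k):0\le k\le2n\}$ the *path*. For a sign vector, record the total number of plus signs and the number on the left. Let $P_0$ and $\nu$ be the laws of this pair under uniform signs and under $\varphi$.

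We use the finite form of the theorem of Strassen (1965). If
$$\nu(E)\le P(\text{the path meets }E)+\epsilon\quad\text{for every set }E, \tag{11}$$
then the path can be coupled with a point $(\hat K,\hat A)\sim\nu$ that lies on it with probability at least $1-\epsilon$.

Given such a coupling, draw $\hat K$ using only the path, and let $W$ separate the $\hat K$ largest observations from the rest. By exchangeability within each half, the resulting signs are uniform given $(\hat K,A_{\hat K})$. So it suffices to prove (11) with $\epsilon$ negligible.

Let $K,K'$ be independent $\operatorname{Bin}(2n,\frac12)$ variables, independent of $X$. Then $(K,A_K)\sim P_0$. Put $m=P_0(E)$ and $m_k=P\{(k,A_k)\in E\}$. Let $\delta(k,k')$ be the probability that exactly one of $(k,A_k)$ and $(k',A_{k'})$ lies in $E$, and let $\bar\delta$ be the mean of $\delta(K,K')$. Then
$$P(\text{the path meets }E)\ge m+\bar\delta/2,\qquad\nu(E)\le m+2\kappa_0n^{-1/4}m(1-m).$$
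It is therefore enough to show
$$m(1-m)\le Cn^{1/4}\bar\delta+\text{negligible}. \tag{12}$$

*Step 2: two fixed levels.* Call $k$ *central* if $|k-n|\le n^{3/5}$. We show that for central $k,k'$ with $|k-k'|\ge\sqrt n/4$,
$$\min(m_k,1-m_k)\le Cn^{1/4}\delta(k,k')+\text{negligible}. \tag{13}$$
The argument follows the conductance method of Lovász and Simonovits (1993). Take $k'>k$; the other case follows by counting from the smallest observation.

Call $z$ *typical* if $|z-k/2|\le n/4$. The variable $A_k$ is typical except with negligible probability. Given $A_k=z$, the increment $A_{k'}-z$ is hypergeometric, with $k'-k$ draws from $2n-k$ items of which $n-z$ are marked. For typical $z$, this law is unimodal and its largest atom is at most $Cn^{-1/4}$. Translating it by one therefore changes it by at most $Cn^{-1/4}$ in total variation. Unmarking one item changes it by at most $(k'-k)/(2n-k)\le n^{-1/4}$.

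Hence there is an integer $v\ge\kappa n^{1/4}$ such that the conditional laws of $A_{k'}$, given any two typical values at distance at most $2v$, are within $1/2$ in total variation.

Consider the typical $z$ for which the conditional probability of the event defining $\delta(k,k')$ is below $1/4$. Put $z$ in $E_1$ if $(k,z)\in E$, and in $E_0$ otherwise. Let $E_*$ contain all other integers. By the preceding paragraph, $E_0$ and $E_1$ are more than $2v$ apart. By Markov's inequality,
$$P(A_k\in E_*)\le4\delta(k,k')+\text{negligible}.$$

The law of $A_k$ is log-concave, and by Chebyshev's inequality a mode $z_0$ has mass at least $\kappa n^{-1/2}$. Log-concavity makes the hazard rate monotone, so
$$P(A_k=z)\ge\kappa n^{-1/2}P(A_k\ge z)\qquad(z\ge z_0),$$
and likewise below $z_0$.

One of $E_0,E_1$, say $E'$, has no point within $v$ of $z_0$. If $z_+$ is its smallest point above $z_0$, the $v$ integers preceding $z_+$ lie in $E_*$. Their total mass is at least $\kappa vn^{-1/2}P(A_k\ge z_+)$. The same argument applies below $z_0$, and so
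$$P(A_k\in E_*)\ge\kappa n^{-1/4}P(A_k\in E').$$
Since $\min(m_k,1-m_k)\le P(A_k\in E'\cup E_*)$, (13) follows.

*Step 3: averaging.* We always have $|m_k-m_{k'}|\le\delta(k,k')$. Therefore
$$m(1-m)=E\{m_K(1-m_K)\}+\operatorname{Var}(m_K)\le E\min(m_K,1-m_K)+\bar\delta .$$
The variable $K$ is central except with negligible probability. For each central $k$, with probability at least $1/2$ the variable $K'$ is central and at least $\sqrt n/4$ from $k$. Averaging (13) gives (12). $\square$

**Making the signs uniform.** Put $\varepsilon=2s/p\le1/2$. Independently in each row, let the levels before and after $\eta$ be $(\theta,0)$, $(0,\theta)$ or $(0,0)$, with probabilities $\varepsilon/2$, $\varepsilon/2$ and $1-\varepsilon$. This signal $f^\circ$ lies in $\mathcal F(s,\theta)$ with probability tending to one. Let $X$ be $f^\circ$ plus i.i.d. noise with density $g$.

In a row that jumps, let $W_i$ be the level (4). Averaged over the direction of the jump, the signs of $X_{i,t}-W_i$ on $I$ have density $L(H)$, with $\tau=\tau(\theta)$.

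Let $\chi$ be a function of $H$ with $E_0\chi=0$ and $|\chi|\le\kappa_0n^{-1/4}/2$, where $E_0$ refers to uniform signs. In a row that does not jump, choose $W_i$ by Lemma A.3 with $\varphi=1-\chi/(1-\varepsilon)$. Up to a negligible error, the signs of each row then have density
$$1+\varepsilon(L-1)-\chi. \tag{14}$$
We choose $\chi$ so that (14) is within $o(1/p)$ in $L^1$ of a density whose chi-squared divergence from uniformity is $o(1/p)$.

*Case (i).* Here $\varepsilon\mu^2$ is smaller than $p^{-c}$ by a power of $p$. If $a\ge2$, take $\chi=0$. This suffices because
$$E_0(L-1)^2=\tfrac12\{(1+4\tau^2)^{2n}+(1-4\tau^2)^{2n}\}-1\le C\mu^4 .$$
If $a<2$, let $B=\{|H|\le\sqrt n\log p\}$. On $B$ we have $|L-1|\le C\mu^2\log^2p$. We may therefore take $\chi$ to be $\varepsilon(L-1)1_B$ minus its mean. Then (14) is within negligible $L^1$ distance of one.

*Case (ii).* By (9), $\Psi$ is bounded above by a negative constant on $[y_0,1]$. If $a\ge2$, let $B$ be empty. Otherwise let $B=\{|H|\le y_0\sqrt{n\log p}\}$, and note from (8) that
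$$\max_B\varepsilon L\le p^{-b+2uy_0-u^2+o(1)}\le p^{-a/4+\Psi(y_0)/2+o(1)}=o(n^{-1/4}).$$
In both cases we may take $\chi=\varepsilon\{L1_B-E_0(L1_B)\}$. Then (14) equals $1+\varepsilon\{L1_{B^c}-E_0(L1_{B^c})\}$.

Split $B^c$ into $B_2=\{|H|>\sqrt{n\log p}\}$ and the remainder $B_1$. By (8),
$$p\varepsilon E_0(L1_{B_2})\le p^{\Psi(1)/2+o(1)}\to0,\qquad p\varepsilon^2E_0(L^21_{B_1})\le p^{\max_{[y_0,1]}\Psi+o(1)}\to0 .$$
So $1+\varepsilon\{L1_{B_1}-E_0(L1_{B_1})\}$ is the required density.

The rows are independent. In both cases, therefore, the signs of $X_{i,t}-W_i$ on $I$ can be coupled with an exactly uniform array $\xi$ so that they all agree with probability $1-o(1)$.

Moreover $\max_i|W_i|\to0$ in probability. In rows that jump, $0\le W_i\le\theta$. In the others, with probability tending to one, $W_i$ lies between order statistics whose ranks are within $\Lambda\sqrt n+1$ of $n$, and these tend to zero uniformly because $g(0)>0$.

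**Constructing the null model.** Outside $I$ we randomise the medians, in the spirit of the impossibility argument of Medarametla and Candès (2021). Generate the noise there as
$$G^{-1}\big((O_{i,t}+1\{\xi_{i,t}=1\})/2\big),$$
with fresh independent uniform variables $O_{i,t}$ on $(0,1)$ and fair signs $\xi_{i,t}$. Given $O_{i,t}$, the two possible values are at least $1/(2\|g\|_\infty)$ apart. Let $F_{i,t}$ be their midpoint, and put $F_{i,t}=0$ on $I$.

Since $\max|f^\circ_{i,t}-W_i|\to0$ in probability, with probability $1-o(1)$ we have $\operatorname{sign}(X_{i,t}-W_i-F_{i,t})=\xi_{i,t}$ for all $i,t$. Let the $U_i$ be independent of everything and uniform on $[-R,R]$. Define
$$Y'_{i,t}=U_i+F_{i,t}+\xi_{i,t}|X_{i,t}-W_i-F_{i,t}|,$$
replacing any zero modulus by one.

Given $(U,F)$, the array $\xi$ is uniform. Thus $Y'$ satisfies Assumption S with a signal that is constant on $I$. An S-honest procedure applied to $Y'$ returns an interval inside $I$ with probability at most $\alpha$.

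With probability $1-o(1)$, we have $Y'_{i,t}=X_{i,t}+U_i-W_i$. For $R$ large enough, the law of this array is within $o(1)$ in total variation of the law of $(X_{i,t}+U_i)$. Up to an event of vanishing probability, the latter is a mixture of models with signals in $\mathcal F(s,\theta)$. The power is therefore at most $\alpha+o(1)$. $\square$

### A.4 Necessity in Theorem 4.2

Let $j_0\ge0$ be the largest integer with $j_0a<1$. Put $q=2j_0$ and $\varepsilon=2s/p$. Since $r>r^*(a,b)$, there is $\gamma>0$ such that, for large $p$,
$$p\varepsilon^2\mu^{2q+4}\le p^{-\gamma},\qquad\varepsilon(\mu n^{1/4})^j\le p^{-2\gamma}\quad(1\le j\le q). \tag{15}$$
The first bound comes from the term $j_0+1$ in $r^*$. The second, for $j=q$, comes from the term $j_0$. It extends to smaller $j$ because the exponent is affine in $j$ and nonpositive at $j=0$.

**The alternative.** Let $\delta_t=\theta/2$ on the left half and $\delta_t=-\theta/2$ on the right. Give each row the signal $\delta$, $-\delta$ or $0$, with probabilities $\varepsilon/2$, $\varepsilon/2$ and $1-\varepsilon$. For $\sigma=\pm1$, put $u_t^\sigma(z)=\exp(\sigma\delta_tz-\theta^2/8)-1$. With respect to $Z\sim N(0,I_{2n})$, a row has density
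$$\varphi_1=1+\varepsilon\sum_{j\ge1}R_j\ge\tfrac12,\qquad R_j=\frac12\sum_\sigma\sum_{t_1<\dots<t_j}\prod_{l=1}^ju_{t_l}^\sigma(Z_{t_l}).$$
The $R_j$ are orthogonal, with
$$ER_j^2=\tfrac12\binom{2n}j\big\{(e^{\theta^2/4}-1)^j+(e^{-\theta^2/4}-1)^j\big\}.$$
The leading terms cancel for the odd index $j=q+1$. As $n\theta^2=\pi\mu^2\to0$,
$$E\Big(\varepsilon\sum_{j>q}R_j\Big)^2\le C\varepsilon^2\mu^{2q+4}=o(1/p). \tag{16}$$

**The null.** We correct the median of each factor $u_t^\sigma$ by a rapid oscillation, using a different frequency for each position in a product.

Let $\zeta(z)=\int_1^2\beta(\lambda)\sin(\lambda z)\,d\lambda$, where $\beta\ge0$ is smooth, nonzero and supported in $(1,2)$. Then $\zeta$ is odd and rapidly decreasing, and $\int_0^\infty\zeta=\int\beta(\lambda)\lambda^{-1}d\lambda>0$. Put $\omega=\sqrt n\log p$. For $1\le l\le q$, define
$$v_{t,l}^\sigma(z)=u_t^\sigma(z)-A_{t,l}^\sigma\,\zeta(4^l\omega z),$$
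with $A_{t,l}^\sigma$ chosen so that $\int_0^\infty v_{t,l}^\sigma g=0$. Since $\int_0^\infty u_t^\sigma g=O(\theta)$ and $\int_0^\infty\zeta(4^l\omega z)g(z)\,dz\asymp1/\omega$, we have $|A_{t,l}^\sigma|\le C\theta\omega$. The integral of $v_{t,l}^\sigma g$ over the whole line is zero, so it is also zero over the negative half-line.

Generate $Z_t$ by letting a fair coin choose between independent variables $Z_t^+\sim|N(0,1)|$ and $Z_t^-\sim-|N(0,1)|$. Define
$$\psi=\frac\varepsilon2\sum_\sigma\sum_{j=1}^q\sum_{t_1<\dots<t_j}\prod_{l=1}^j\big\{v_{t_l,l}^\sigma(Z_{t_l}^+)+v_{t_l,l}^\sigma(Z_{t_l}^-)\big\}.$$
Each factor is centred. For fixed $m\ge2$, its $m$th absolute moment is at most $C_m(\theta\omega)^m/\omega$.

The Rosenthal inequality for martingale differences $\Delta_t$ (Burkholder, 1973) states that
$$\Big\|\sum_t\Delta_t\Big\|_m\le C_m\Big\|\sum_tE(\Delta_t^2\mid\text{past})\Big\|_{m/2}^{1/2}+C_m\Big(\sum_tE|\Delta_t|^m\Big)^{1/m}.$$
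A sum over $t_1<\dots<t_j$ is a martingale in its last index. Apply the inequality, together with Minkowski's inequality, inductively in $j$. Since $\omega\le n$, each step multiplies the bound on the $L^m$ norm by at most
$$C_m\theta\sqrt{n\omega}\le C_m'\mu n^{1/4}\sqrt{\log p}.$$
By (15), $\|\psi\|_m\le p^{-\gamma}$ for every fixed $m$ and large $p$. Taking $m$ large gives $E(1+\psi)_-\le E|\psi|^m=o(1/p)$.

Reweight the law of $(Z^+,Z^-)$ by $(1+\psi)_+/E(1+\psi)_+$, leaving the coins fair and independent. Given $(Z^+,Z^-)$, the resulting row has independent, sign-symmetric coordinates. Its law is thus a mixture of noise laws satisfying Assumption I. Since $E\psi=0$, its density $\varphi_0$ is within $o(1/p)$ in $L^1$ of
$$1+E(\psi\mid Z)=1+\frac\varepsilon2\sum_\sigma\sum_{j=1}^q\sum_{t_1<\dots<t_j}\prod_{l=1}^jv_{t_l,l}^\sigma(Z_{t_l}). \tag{17}$$
Here the unselected values drop out because $v^\sigma_{t,l}$ is centred on each half-line.

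**The unknown level hides the oscillations.** Let $\mathcal C$ be generated by the centred row $(Z_t-\bar Z)_t$. It is independent of $\bar Z\sim N(0,1/(2n))$. Expand the products in (17). The terms without a factor $\zeta$ add up to $1+\varepsilon\sum_{j\le q}R_j$.

In any other term, the product of the factors $\zeta$ is, given $\mathcal C$, an integral of $e^{i\lambda\bar Z}$ against a measure of bounded total variation. If $l$ is the largest index involved, all its frequencies satisfy
$$|\lambda|\ge\Big(4^l-2\sum_{l'<l}4^{l'}\Big)\omega\ge\omega .$$
The product of the factors $u$ is a sum of at most $2^q$ terms $Be^{\lambda'\bar Z}$, with $B$ being $\mathcal C$-measurable, $E|B|\le C$ and $|\lambda'|\le q\theta$. Moreover,
$$|Ee^{(\lambda'+i\lambda)\bar Z}|=e^{(\lambda'^2-\lambda^2)/(4n)}\le Ce^{-(\log p)^2/4}.$$
There are polynomially many terms, with polynomially bounded coefficients. Their total conditional expectation is therefore negligible in $L^1$.

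Put $\bar\varphi_k=E(\varphi_k\mid\mathcal C)$. With (16), we have shown that $\bar\varphi_1-\bar\varphi_0=Q_1+Q_2$, where $EQ_1^2$ and $E|Q_2|$ are both $o(1/p)$. Since $\bar\varphi_1\ge1/2$,
$$\big(\sqrt{\bar\varphi_1}-\sqrt{\bar\varphi_0}\big)^2\le\min\{2(Q_1+Q_2)^2,\ |Q_1+Q_2|\}\le8Q_1^2+2|Q_2|.$$
The centred rows are thus at squared Hellinger distance $o(1/p)$. The two centred panels, each with independent rows, are at total variation distance $o(1)$.

Finally, add to each row an independent level uniform on $[-R,R]$. As $R\to\infty$, the distance between the full panels tends to the distance between the centred ones. One panel is a mixture of models without a change-point that satisfy Assumption I. The other, up to an event of vanishing probability, is a mixture over $\mathcal F(s,\theta)$. Every I-honest procedure therefore has power at most $\alpha+o(1)$. $\square$

### A.5 Proofs of the corollaries

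**Corollary 4.1.** As in Section A.2, we may assume that all jumps are at most $\bar\theta$. Then $\min(n\theta_i^2,1)\ge n\theta_i^2/\Lambda^3$, and the upper bounds follow from (7) and from (10) with $q=2$. For the lower bounds, take $s=\lfloor p/4\rfloor$ and $b=0$. Use $r=c+\gamma/2$ in Theorem 4.1(i), and $r=\min(a,1)/2+\gamma/2$ in Theorem 4.2(ii). $\square$

**Corollary 4.2.** The significance of a window depends only on the data in it, and the failure probabilities in Section A.2 are negligible. So, with probability at least $1-\alpha-o(1)$, every significant window contains a change-point and every $I_j=(\eta_j-n,\eta_j+n]$ is significant.

On this event, we claim that each segment visited by the recursion contains $I_j$ whenever it contains the change-point $\eta_j$. This holds initially. A window selected in such a segment contains some $\eta_j$, and so has length at most $2n$. By the spacing condition, it meets no other $I_k$. The two new segments therefore inherit the property, and neither contains the change-point $\eta_j$. Each change-point is thus reported exactly once. $\square$
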